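# On Estimating the Distance to Uncontrollability in Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the distance from a linear control system with $n$ states to the nearest uncontrollable system can be estimated in nearly cubic time, on every input. For a fixed number of inputs, our algorithm finds a perturbation that destroys controllability and has at most twice the optimal norm, with confidence $1-\gamma$, in $O(n^3\log n\,\log(2/\gamma))$ operations. Earlier methods with this accuracy need $O(n^6)$ operations, or $O(n^4)$ on average and $O(n^5)$ in the worst case. For any number of inputs and any $\eta\in(0,1]$, we obtain a factor $19/\eta$ in $\tilde O(n^{3+\eta})$ operations. The method adapts the sampling scheme of Stochastic Lagrangian Reachability, using the closed-loop poles of a random feedback as samples. We bound the probability that one of these poles is nearly optimal from below, independently of $n$ and of the distance itself.

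## 1 Introduction

Controllability of $\partial_t x=Ax+Bu$ can be lost under a small error in the model. Paige (1981) therefore proposed to measure the norm $\tau$ of the smallest perturbation that destroys it. Computing $\tau$ amounts to minimizing a smallest singular value over the complex plane (Eising 1984). This function is nonconvex and can have many narrow local minima.

The available methods are either inexpensive or reliable. Local searches and eigenvalue-based bounds can miss $\tau$ by a large factor. The first polynomial-time estimate within a factor of two, due to Gu (2000), solves eigenvalue problems of order $n^2$. To our knowledge, it has remained open whether $\tau$ can be estimated within a constant factor at roughly the cost of an eigenvalue problem of order $n$, even for a single input. We answer this question positively.

Our starting point is *Stochastic Lagrangian Reachability* (SLR), which Gruenbacher et al. (2021) designed to verify Neural ODEs. SLR seeks a global optimum only up to a multiplicative tolerance $\mu$ and a confidence $1-\gamma$. It then suffices that one random sample falls in a cap around the unknown optimizer. Costly local work is skipped at *safe* samples, which cannot beat the current best value by more than the tolerance.

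SLR samples uniformly and derives its caps from a Lipschitz constant. In our problem such a cap has area of order $\tau^2$, which can be arbitrarily small. We keep the scheme, but let the system place the samples through a random feedback. We also replace the Lipschitz safety rule by a test based on random determinants.

**Summary of results.** For a system with $n$ states and $m$ inputs, we prove the following.

- One random feedback has a pole within a factor two of optimal with probability $\Omega(1/\log 2m)$ (Theorem 2).
- A common batch of $\tilde O(n^\eta)$ eigenvalue problems tests all samples for safety at once (Theorem 1).
- The distance $\tau$ can be estimated within $1+\varepsilon$ in $\tilde O(mn^3/\varepsilon^2)$ operations, and within $19/\eta$ in $\tilde O(n^{3+\eta})$ operations for every $m\le n$ (Theorem 3).

No assumption is made on eigenvalue gaps, on normality, or on the size of $\tau$.

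## 2 Related Work

**Distance to uncontrollability.** Elsner and He (1991) give a locally convergent method. The global searches of Byers (1990) and Gao and Neumann (1993) slow down as $\tau\to0$. Gu (2000) removed this dependence with a level-set test, and Burke, Lewis, and Overton (2004) extended his method to arbitrary accuracy. Gu et al. (2006) accelerated the test. Mitchell (2021) gave certificates based on adaptive interpolation, which are fast in practice but use a number of evaluations with no a priori bound. Table 1 compares these methods.

*Table 1: Global methods for estimating $\tau$. Level-set costs are per test. Our costs are for fixed confidence.*

| Technique | Deterministic | Factor | Operations |
|---|---|---|---|
| Gu (2000) | yes | $2$ | $O(n^6)$ |
| Burke et al. (2004) | yes | any | $O(n^6)$ |
| Gu et al. (2006) | yes | any | $O(n^4)$ average, $O(n^5)$ worst |
| Mitchell (2021) | yes | any | $O(kn^3)$, $k$ input-dependent |
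| **This paper**, $m$ fixed | no | any fixed $\mu>1$ | $O(n^3\log n)$ |
| **This paper**, any $m$ | no | $19/\eta$ | $O(n^{3+\eta}\log^5n)$ |

**Random feedback.** Testing controllability with a random feedback is an old idea (Davison, Gesing, and Wang 1978). Closest to our sampling step are Boley and Lu (1986) and Boley (1990). They bound $\tau$ using the eigenvalues of a closed-loop matrix, or of a pencil bordered to square shape. The quality of those bounds depends on eigenvector conditioning. Our contribution is a guarantee that holds for every system.

**Borrowed tools.** Estimating the zeros of a random function through averages of its logarithm goes back to Offord (1967); see also Sodin (2000). Log-subharmonicity of products of singular values is known (Aupetit 1997). Lemma 2 combines the reduction of Wright and Trefethen (2002) with the randomized power method (Kuczyński and Woźniakowski 1992). Algorithm 2 turns a threshold test into a minimization by random selection, in the spirit of Chan (1999).

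## 3 Setup

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$. Matrix norms are spectral norms.

**Definition 1.** The *distance to uncontrollability* $\tau$ is the least norm of a complex matrix $[\Delta A\ \ \Delta B]$ such that $(A+\Delta A,B+\Delta B)$ is uncontrollable.

**The distance as an optimization problem.** Let $P(z)=[A-zI\ \ B]$ have singular values $\sigma_1(z)\ge\dots\ge\sigma_n(z)$, and write $\sigma=\sigma_n$. Eising (1984) proved that
$$\tau=\min_{z\in\mathbb C}\sigma(z).$$
The function $\sigma$ is 1-Lipschitz and satisfies $\sigma(z)\ge|z|-\|A\|$. It depends on $B$ only through $BB^*$, so after a QR factorization we may assume $1\le m\le n$.

**Definition 2 (Witness).** A *witness* is a point $\lambda$ together with a unit vector $y\in\mathbb C^n$. Its *value* is $s=\|y^*P(\lambda)\|$.

The perturbation $-yy^*P(\lambda)$ has norm $s$ and makes the system uncontrollable. Every witness therefore proves that $\tau\le s$.

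**Cost model.** We count exact scalar operations, including square roots, logarithms and random draws. As in the work listed in Table 1, computing the eigenvalues or the singular value decomposition (SVD) of a matrix of order $O(n)$ counts as $O(n^3)$ operations. Cost bounds assume $n\ge2$ and have absolute constants.

**Definition 3 (Pole sample).** Let $G=[G_1\ \ G_2]$, where $G_1\in\mathbb C^{m\times n}$ and $G_2\in\mathbb C^{m\times m}$ have independent standard complex Gaussian entries. The *pole sample* $\Lambda_G$ is the spectrum of $A-BG_2^{-1}G_1$.

A pole sample costs $O(n^3)$ operations. It is the zero set of
$$f_G(z)=\det\begin{bmatrix}A-zI&B\\G_1&G_2\end{bmatrix}=\det G_2\cdot\det(A-BG_2^{-1}G_1-zI).\tag{1}$$

**Lemma 1 (Random determinants).** *Let $\xi$ be the modulus of the determinant of an $m\times m$ standard complex Gaussian matrix. If $\sigma(z)=0$, then $f_G(z)=0$. Otherwise*
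$$|f_G(z)|=\sigma_1(z)\cdots\sigma_n(z)\,\xi_z,$$
*where $\xi_z$ has the law of $\xi$. Moreover,*
$$\mathbb E\xi\cdot\mathbb E\xi^{-1}\le2\sqrt m,\qquad \operatorname{Var}(\ln\xi^2)\le3+\ln m.$$

Complete proofs of this and all later statements are in the Appendix.

## 4 Main Results

We first explain how samples are evaluated and discarded. We then give the algorithms and bound the number of samples they need.

### 4.1 Local Evaluation

An SVD at each of $n$ poles would cost $O(n^4)$. With few inputs, each pole can be evaluated more cheaply.

**Lemma 2 (Local evaluation).** *After $O(n^3)$ preprocessing, for any $\lambda\in\mathbb C$ and $\alpha\in(0,1]$, a witness at $\lambda$ can be computed in $O(n^2(m+\alpha^{-1}\ln(n/\alpha)))$ operations. With probability at least $1/2$, its value is at most $(1+\alpha)\sigma(\lambda)$.*

### 4.2 Safety-Region Computation

When $m$ is comparable to $n$, we can afford to evaluate only a few samples. Let $\bar s$ be the best value found so far. As in SLR, a point $z$ may be discarded, with tolerance $\rho$, once we know that $\sigma(z)\ge\bar s/\rho$. The Lipschitz rule gives this on the disc of radius $\sigma(\lambda)-\bar s/\rho$ around an evaluated point $\lambda$. That disc may contain no other sample, so we need a stronger test.

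**Theorem 1 (Safety test).** *Let $\eta\in(0,1]$, $\rho=\pi(1+2/\eta)$, $\bar s>0$ and $\delta\in(0,1/2)$. Let $S\subset\mathbb C$ be finite. There is a randomized test, of cost*
$$O\big(n^\eta(n^3+n|S|)\ln^3n\,\ln(1/\delta)\big),$$
*that marks some points of $S$ as safe. For each $z\in S$, with probability at least $1-\delta$, both of the following hold:*

1. *If $\sigma(z)\ge\bar s$, then $z$ is marked safe.*
2. *If $z$ is marked safe, then $\sigma(z)>\bar s/\rho$.*

*Proof sketch:* By Lemma 1, one eigenvalue problem gives a noisy value of $\sum_i\ln(\sigma_i(z)^2+y^2)$ at every $z$. A high-order finite difference in $y$ suppresses all singular values above the threshold and retains those well below it.

### 4.3 Stochastic Pole Search

For $1<\mu\le e$, define
$$q_\mu=\frac{\ln\mu}{12\ln(4m/\ln\mu)}.$$

**Algorithm 1 (few inputs).** *Input:* $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$.

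1. Set $\nu=\sqrt{1+\varepsilon}$.
2. Draw $\lceil2\ln(1/\gamma)/q_\nu\rceil$ independent pole samples.
3. Apply Lemma 2 with $\alpha=\nu-1$ at every pole of every sample.
4. Return the witness of least value.

**Algorithm 2 (any number of inputs).** *Input:* $\eta\in(0,1]$ and $\gamma\in(0,1)$. Perform $\lceil\log_2(1/\gamma)\rceil$ independent runs of the steps below, and return the witness of least value.

1. Let $S$ be the union of $\lceil(\ln8)/q_2\rceil$ independent pole samples.
2. Set $M=|S|$, $T=\lceil\log_2(8M)\rceil$, $\delta=1/(8MT)$ and $\bar s=\infty$.
3. Repeat at most $T$ times, while $S$ is nonempty:
   - Remove a uniformly random point $\lambda$ from $S$.
   - Compute a witness of value $\sigma(\lambda)$ by an SVD.
   - Set $\bar s\leftarrow\min(\bar s,\sigma(\lambda))$, and stop if $\bar s=0$.
   - Run the safety test with fresh randomness, and remove the points marked safe.

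### 4.4 Stochastic Guarantees

Both algorithms rest on the following theorem.

**Theorem 2 (Random poles are nearly optimal).** *For every pair $(A,B)$ and every $1<\mu\le e$,*
$$\Pr\Big(\min_{\lambda\in\Lambda_G}\sigma(\lambda)\le\mu\tau\Big)\ge q_\mu.$$
*For every $\mu>1$, this probability is also at least $1-(2\sqrt m/\mu)^{1/2}$.*

*Proof sketch:* Our cap is the component of $\{\sigma<\mu\tau\}$ that contains a minimizer $z^\star$. From $z^\star$ to the boundary of the cap, $\ln\sigma_n$ rises by $\ln\mu$. The function $\ln(\sigma_1\cdots\sigma_{n-1})$ is subharmonic, so on average it does not fall. If the cap contains no pole, then $\ln|f_G|$ is harmonic there, and the noise $\ln\xi_z$ must cancel the rise. This noise has the same law at every point, which limits how often it can do so.

The dependence on $\mu$ in the first bound is optimal up to the logarithm. For $n=m=1$, $A=0$ and $B=1$, we have $\sigma(z)^2=1+|z|^2$, and the pole is a ratio of two Gaussians. The probability is then exactly $1-\mu^{-2}\le2\ln\mu$.

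### 4.5 Convergence Rate

The product argument of SLR now applies. By Theorem 2, $N$ independent pole samples all miss $\{\sigma\le\mu\tau\}$ with probability at most $(1-q_\mu)^N$. Confidence $1-\gamma$ is thus reached after
$$N_{\max}=\lceil\ln(1/\gamma)/q_\mu\rceil$$
samples. For comparison, uniform sampling from a disc of radius $R$ with Lipschitz caps gives a bound of order $(R/((\mu-1)\tau))^2\ln(1/\gamma)$.

The Lipschitz cap still tells us how accurate the poles must be. An error of at most $\alpha\tau$ in each pole changes the tolerance from $\mu$ to at most $\mu+\alpha$.

### 4.6 Computational Complexity

**Theorem 3 (Nearly cubic estimation).** *On every input $(A,B)$, both algorithms return a witness, whose value $s$ satisfies $s\ge\tau$.*

*(a) With probability at least $1-\gamma$, Algorithm 1 achieves $s\le(1+\varepsilon)\tau$. Its cost is*
$$O\Big(n^3\Big(m+\frac1\varepsilon\ln\frac n\varepsilon\Big)\cdot\frac1\varepsilon\ln\frac{2m}\varepsilon\cdot\ln\frac2\gamma\Big).$$

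*(b) With probability at least $1-\gamma$, Algorithm 2 achieves $s\le(19/\eta)\tau$. Its cost is*
$$O\big(n^{3+\eta}\ln^5n\,\ln(2/\gamma)\big).$$

Choosing $\eta=1/\log_2n$ in (b) gives a factor $O(\log n)$ in $\tilde O(n^3)$ operations, for every $m$. For $A=0$ and $m=n$ we have $\tau=\sigma_n(B)$, so any multiplicative estimate is at least as hard as testing a dense matrix for singularity.

## 5 Conclusions and Future Work

Relaxing global optimality to a tolerance and a confidence level brings the distance to uncontrollability close to the cost of one dense eigenvalue problem. The upper bound comes with an explicit perturbation, and only the lower bound is probabilistic.

Three limitations remain. Our cost is polynomial in $1/\varepsilon$, so level-set methods keep their advantage when many digits must be guaranteed. When $m$ is comparable to $n$, we do not obtain a factor of two in $\tilde O(n^3)$ operations. Finally, our analysis assumes exact arithmetic and does not cover rounding errors.

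## Appendix

### Proof of Lemma 1 (Random determinants)

If $\sigma(z)=0$, the first $n$ rows in (1) are dependent. Otherwise, choose a unitary matrix $[V_1\ \ V_2]$ whose last $m$ columns $V_2$ span $\ker P(z)$. Then
$$\begin{bmatrix}P(z)\\G\end{bmatrix}[V_1\ \ V_2]=\begin{bmatrix}P(z)V_1&0\\GV_1&GV_2\end{bmatrix}.$$
Here $|\det P(z)V_1|=\prod_i\sigma_i(z)$, and $GV_2$ is an $m\times m$ standard Gaussian matrix. This proves the factorization.

By Gram–Schmidt orthogonalization, $\xi^2$ is a product of independent Gamma variables with scale one and shapes $1,\dots,m$. Log-convexity of the Gamma function gives $\Gamma(j+\frac12)^2\le j\,\Gamma(j)^2$. Hence
$$\mathbb E\xi\cdot\mathbb E\xi^{-1}=\prod_{j=1}^m\frac{\Gamma(j+\frac12)\Gamma(j-\frac12)}{\Gamma(j)^2}\le\prod_{j=1}^m\frac j{j-\frac12}\le2\prod_{j=2}^m\sqrt{\frac j{j-1}}=2\sqrt m.$$
The logarithm of a Gamma variable of shape $j$ has variance $\sum_{i\ge j}i^{-2}\le j^{-2}+j^{-1}$. Summing over $j\le m$ gives at most $3+\ln m$. ∎

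### Proof of Lemma 2 (Local evaluation)

**Preprocessing.** We find a unitary $Q$ such that $[Q^*B\ \ Q^*AQ]$ is zero below its diagonal. In step $j$, a Householder reflection on coordinates $j,\dots,n$ clears column $j$ below the diagonal. The matching right multiplication changes only columns $m+j,\dots,m+n$, so earlier zeros survive. This costs $O(n^3)$. We work in the new coordinates, and map witnesses back by $Q$ in $O(n^2)$ operations.

**Triangularization.** The matrix $[B\ \ A-\lambda I]$ is also zero below its diagonal. For $i=n,\dots,1$, apply a reflection to columns $i,n+1,\dots,n+m$ that clears the last $m$ entries of row $i$. Rows below $i$ are already zero in these columns. After $O(mn^2)$ operations we obtain $[R\ \ 0]$, with $R$ upper triangular and
$$H:=RR^*=P(\lambda)P(\lambda)^*.$$
If $R$ is singular, substitution yields a witness of value zero.

**Inverse iteration.** Otherwise, draw a standard complex Gaussian vector $g$. Let $k$ be the least integer with $(1+\alpha)^{2k-1}\ge16n/\alpha$, and let $y$ be the normalization of $H^{-k}g$. This costs $O(kn^2)$.

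Let $d_1=\sigma(\lambda)^2\le d_2\le\dots\le d_n$ be the eigenvalues of $H$, and let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis. Splitting the numerator at $d_i=(1+\alpha)d_1$ gives
$$y^*Hy=\frac{\sum_i|g_i|^2d_i^{1-2k}}{\sum_i|g_i|^2d_i^{-2k}}\le d_1\Big(1+\alpha+(1+\alpha)^{1-2k}\frac{\|g\|^2}{|g_1|^2}\Big).$$
Each of the events $\|g\|^2\le4n$ and $|g_1|^2\ge1/4$ has probability at least $3/4$. When both occur,
$$\|y^*P(\lambda)\|^2=y^*Hy\le(1+2\alpha)d_1\le(1+\alpha)^2\sigma(\lambda)^2.\qquad∎$$

### Proof of Theorem 1 (Safety test)

Set
$$a=\frac{\eta\ln(16n)}{2\pi},\quad b=\pi a+\ln(16n),\quad r=\lceil b\rceil,\quad t=\frac{\bar s}b,\quad\theta=e^{-\pi a}.$$
Then $b/a=\rho$, $r=O(\ln n)$ and $\theta^{-2}=(16n)^\eta$.

**Step 1: a filter.** For integers $|k|\le r$, let $c_k=(-1)^{k+1}\binom{2r}{r+k}/\binom{2r}r$. These coefficients satisfy $|c_k|\le1$ and $\sum_kc_k=0$. By the binomial theorem,
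$$w(x):=-\sum_kc_k\cos kx=\frac{(2\sin(x/2))^{2r}}{\binom{2r}r}\ge0.$$
The integral of $w$ over any interval of length $2\pi$ is $2\pi$. For $u>0$ we have $\ln(1+k^2/u^2)=2\int_0^\infty e^{-ux}(1-\cos kx)\,dx/x$. Therefore
$$h(u):=\sum_kc_k\ln(u^2+k^2)=2\int_0^\infty\frac{e^{-ux}}x\,w(x)\,dx.$$
In particular, $h$ is positive and decreasing.

On $(0,2\pi)$, the probability density $w/2\pi$ has mean $\pi$, and $e^{-ax}/x$ is convex. Jensen's inequality gives
$$h(a)\ge4\pi\cdot\frac{e^{-\pi a}}\pi=4\theta.\tag{2}$$
To bound $h(b)$, use $w(x)\le(2r+1)(x/2)^{2r}$ on $(0,1]$, and divide $[1,\infty)$ into intervals of length $2\pi$. Since $b\ge1$,
$$h(b)\le3\cdot4^{-r}+\frac{4\pi e^{-b}}{1-e^{-2\pi}}\le16e^{-b}=\frac\theta n.\tag{3}$$
Define
$$\Phi(z)=\sum_{i=1}^nh(\sigma_i(z)/t)=\sum_kc_k\sum_{i=1}^n\ln\big(\sigma_i(z)^2+k^2t^2\big),$$
with $\Phi(z)=+\infty$ when $\sigma(z)=0$. By (2) and (3),
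$$\sigma(z)\ge\bar s\ \Rightarrow\ \Phi(z)\le\theta,\qquad\sigma(z)\le\bar s/\rho\ \Rightarrow\ \Phi(z)\ge4\theta.\tag{4}$$

**Step 2: an estimator.** For each $k$, compute $B_k\in\mathbb C^{n\times n}$ with $B_kB_k^*=BB^*+k^2t^2I$. The squared singular values of $[A-zI\ \ B_k]$ are $\sigma_i(z)^2+k^2t^2$. Let $f_k$ be the polynomial (1) for the pair $(A,B_k)$, using independent Gaussian matrices for different $k$. Set
$$\hat\Phi(z)=\sum_kc_k\ln|f_k(z)|^2.$$
If $\sigma(z)>0$, apply Lemma 1 with $m=n$. The constant $\mathbb E\ln\xi^2$ cancels because $\sum_kc_k=0$. Thus $\hat\Phi(z)$ has mean $\Phi(z)$ and variance at most $v=(2r+1)(3+\ln n)$.

If $\sigma(z)=0$, then $f_0(z)=0$. Since $c_0=-1$, we have $\hat\Phi(z)=+\infty$ almost surely.

**Step 3: the test.** Average $\lceil4v/\theta^2\rceil$ independent copies of $\hat\Phi$. For $\sigma(z)>0$, Chebyshev's inequality shows that the error at $z$ exceeds $\theta$ with probability at most $1/4$. Take the median of $2\lceil4\ln(1/\delta)\rceil+1$ independent averages. By Hoeffding's inequality, its error exceeds $\theta$ with probability at most $\delta$.

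Mark $z$ safe if this median is at most $2\theta$. Both claims follow from (4).

The test uses $O(n^\eta\ln^3n\,\ln(1/\delta))$ polynomials, shared by all points of $S$. By (1), each is obtained in factored form in $O(n^3)$ operations, and is then evaluated on $S$ in $O(n|S|)$ operations. ∎

### Proof of Theorem 2 (Random poles are nearly optimal)

Let $z^\star$ minimize $\sigma$. If $\tau=0$, then $z^\star\in\Lambda_G$ almost surely by Lemma 1. Assume $\tau>0$, and write $\ell=\ln\mu$ and $\kappa=2\sqrt m$.

**Step 1: the cap.** Let $U$ be the component of $\{\sigma<\mu\tau\}$ that contains $z^\star$. It is a bounded domain, and $\sigma=\mu\tau$ on $\partial U$.

Let $\omega$ be the harmonic measure of $U$ at $z^\star$, a probability measure on $\partial U$. We use the following property, which requires no regularity of the boundary (Ransford 1995, Chapter 4). If $\varphi$ is continuous and subharmonic in a neighborhood of $\overline U$, then
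$$\varphi(z^\star)\le\int\varphi\,d\omega.\tag{5}$$
Equality holds if $\varphi$ is harmonic there. Neither $U$ nor $\omega$ depends on $G$.

**Step 2: the deterministic rise.** The product $\sigma_1(z)\cdots\sigma_{n-1}(z)$ is the norm of the exterior power $\bigwedge^{n-1}P(z)$, whose entries are polynomials in $z$. For $n=1$ the product is $1$.

Its logarithm is continuous because $\tau>0$. It is also a supremum of functions $\ln|p(z)|$ with $p$ a polynomial, and is therefore subharmonic. Put $D=\sigma_1\cdots\sigma_n$. By (5),
$$\int\ln D\,d\omega-\ln D(z^\star)\ge\int\ln\sigma\,d\omega-\ln\sigma(z^\star)=\ell.\tag{6}$$

**Step 3: the noise.** The function $\xi_z=|f_G(z)|/D(z)$ is jointly continuous in $(G,z)$. Define
$$W=\int\ln\frac{\xi_z}{\xi_{z^\star}}\,d\omega(z).$$
Each $\xi_z$ has the law of $\xi$, and $\mathbb E|\ln\xi|<\infty$. By Fubini's theorem, $W$ is integrable and $\mathbb EW=0$. Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1 give
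$$\mathbb Ee^{\pm W/2}\le\int\mathbb E\Big(\frac{\xi_z}{\xi_{z^\star}}\Big)^{\pm1/2}d\omega(z)\le\big(\mathbb E\xi\cdot\mathbb E\xi^{-1}\big)^{1/2}\le\sqrt\kappa.\tag{7}$$
No independence between different points $z$ is used.

**Step 4: hitting the cap.** Let $\mathcal H$ be the event that $f_G$ has a zero in $\overline U$, and let $q=\Pr(\mathcal H)$. On $\mathcal H$, some pole satisfies $\sigma(\lambda)\le\mu\tau$, so it suffices to bound $q$.

Outside $\mathcal H$, the function $\ln|f_G|=\ln D+\ln\xi_z$ is harmonic near $\overline U$. The equality case of (5), combined with (6), gives
$$W\le-\ell\quad\text{outside }\mathcal H.\tag{8}$$
By (7), $(1-q)e^{\ell/2}\le\sqrt\kappa$. This is the second claim of the theorem.

Since $\mathbb EW=0$, (8) also implies $q>0$. Conditional Jensen's inequality and (7) then yield
$$(1-q)\ell\le\mathbb E[W\mathbf 1_{\mathcal H}]\le2q\ln\mathbb E\big[e^{W/2}\mid\mathcal H\big]\le q\ln\frac\kappa{q^2}.\tag{9}$$

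**Step 5: solving for $q$.** Let $\ell\le1$ and $\beta=\ln(4m/\ell)\ge\ln4$, so that $q_\mu=\ell/(12\beta)<1/2$. Since $\kappa\ge2$, the function $x\ln(\kappa/x^2)$ increases on $(0,1/2]$. Moreover,
$$\ln\frac\kappa{q_\mu^2}=\ln\frac{288\sqrt m\,\beta^2}{\ell^2}\le\ln18+2\beta+2\ln\beta\le\frac{11}2\beta.$$
If $q<q_\mu$, then (9) gives $\ell/2\le\frac{11}2\beta q_\mu=\frac{11}{24}\ell$, a contradiction. Hence $q\ge q_\mu$. ∎

### Proof of Theorem 3 (Nearly cubic estimation)

**(a)** By Theorem 2, each pole sample contains a point with $\sigma(\lambda)\le\nu\tau$ with probability at least $q_\nu$. Conditionally on such a sample, Lemma 2 returns at that point a value of at most $\nu^2\tau=(1+\varepsilon)\tau$, with probability at least $1/2$.

The $N$ samples and their evaluations are independent. All of them fail with probability at most $(1-q_\nu/2)^N\le\gamma$.

Both $\nu-1$ and $\ln\nu$ are at least $\varepsilon/3$. Hence $N=O(\varepsilon^{-1}\ln(2m/\varepsilon)\ln(2/\gamma))$, and each sample with its evaluations costs $O(n^3(m+\varepsilon^{-1}\ln(n/\varepsilon)))$.

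**(b)** Consider one run, and let $S_0$ be its initial set. If the run stops with $\bar s=0$, its output is exact, and we regard $S$ as empty from then on. We bound three failure events.

- *No good sample.* By Theorem 2, $\min_{S_0}\sigma>2\tau$ with probability at most $1/8$.
- *A wrong label.* At most $MT$ labels are assigned, and each test uses fresh randomness. Some label violates Theorem 1 with probability at most $MT\delta=1/8$.
- *Points remain although all labels are correct.* Condition on $S_0$. Let $Z_j$ be the size of $S$ after iteration $j$ if no label has yet been wrong, and zero otherwise. With correct labels, every surviving point has $\sigma(z)<\bar s\le\sigma(\lambda)$. Since $\lambda$ is uniform in $S$, this gives $\mathbb EZ_{j+1}\le\frac12\mathbb EZ_j$. Thus $\Pr(Z_T\ge1)\le M2^{-T}\le1/8$.

With probability at least $5/8$, none of these events occurs. Then, unless $\bar s=0$, every $z\in S_0$ was either evaluated or correctly marked safe. Since $\bar s$ never increases, its final value satisfies $\sigma(z)\ge\bar s/\rho$ for all $z\in S_0$. Consequently,
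$$\bar s\le\rho\min_{S_0}\sigma\le2\rho\tau\le\frac{6\pi}\eta\,\tau\le\frac{19}\eta\,\tau.$$
All $\lceil\log_2(1/\gamma)\rceil$ runs fail with probability at most $\gamma$.

Finally, $M=O(n\ln2m)$, so $T$ and $\ln(1/\delta)$ are $O(\ln n)$. By Theorem 1, each test costs $O(n^{3+\eta}\ln^4n)$. A run performs at most $T$ tests, and these dominate its cost. ∎
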